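# Abstracting Time with log log h Bits per Option

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

**High-level motivation:** A controller that calls options [4] should not have to count primitive steps. Under geometric discounting it does not: the multi-time model [3] folds an option's duration into one number per outcome, and an optimal policy ignores the clock. Under other time preferences, elapsed time becomes part of the state. With a deadline, one step can separate success from failure, so exact durations appear indispensable.

**Problem statement:** Winder and Abel [1] ask whether actual time can be hidden from the upper levels of a hierarchy. They summarize an option by its expected length $\kappa$, and they suggest orders of magnitude as an alternative. We study their question for every non-increasing time preference with horizon $h$. When an option ends, it reports one of $K$ symbols, and the agent has no other access to time. The planner sees one expected length per symbol. How large must $K$ be for near-optimal behavior in every task?

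We show that, at any fixed accuracy, the answer is $K=(\log h)^{1+o(1)}$. It suffices to report the order of magnitude of *how unusual* the duration was.

**Abstracting Time.** Earlier work takes the following approaches.

- *One expected length.* The expected-length model [1, 2] has value guarantees under geometric discounting. Per-decision discounting [5] changes the objective instead.
- *Rounding with extra time.* In stochastic knapsack, sizes can be rounded coarsely if the deadline is relaxed by a factor $1+\varepsilon$ [6, 7]. Such a relaxation can change a value from 0 to 1.
- *Rounding without extra time.* Approximation schemes for monotone dynamic programs [8] divide the error among the stages. Their resolution grows linearly with the number of decisions, which here can be $h$.
- *Not looking, or looking rarely.* Adaptivity gaps for stochastic orienteering [9, 10] measure the cost of ignoring durations in a special class of tasks. Semi-adaptive knapsack policies [11] limit the number of observations rather than their precision.

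Several of our ingredients have precedents. Quantile cells that shrink in the tails and store their means are used in the t-digest [12]. Pairing quantiles to extract fair signs comes from the proof of the Kolmogorov–Rogozin inequality [13]. Our hidden modes use the belief splitting of Aumann and Maschler [14], and one step resembles a lifted Metropolis move [15]. A martingale bound at each of logarithmically many time scales appears in [9].

## 2 Vision

We establish three claims.

1. **Policies do not need exact time.** With $O(\log h\,(\log\log h)^6)$ symbols, an agent comes within any fixed $\varepsilon\cdot\mathrm{VMAX}$ of the best policy that has a clock. The deadline is not relaxed. The bound does not depend on the numbers of states or options, and there is no variance assumption.
2. **Models do not need exact time.** Replacing every duration law by one expected length per symbol preserves optimal values to the same accuracy. An option's summary is computed from its own duration law and serves in every task of horizon $h$.
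3. **The threshold is sharp.** With $o(\log h)$ symbols, however they are chosen, a task that can be solved with probability $1-\varepsilon$ may become solvable only with probability $\varepsilon$.

Thus $(1+o(1))\log_2\log h$ bits per option call are necessary and sufficient.

These results concern information and model size. We make no claim about planning time, and the constants are far from practical. The exponent of $1/\varepsilon$ in $K$ is determined only to lie between 1 and 3.

## 3 The Exact-Time Model

**Definition 1** (Task): *A task $M$ has a finite state set, a finite nonempty set of options at each state, and an integer horizon $h\ge2$. Calling $o$ in $s$ leads to $s'$ with probability $\mathcal T(s,o,s')$. Given $s'$, the duration $\tau$ has a law $F_{s,o,s'}$ on $\{1,\dots,h\}$. A call started at time $t$ earns $\mathcal R(s,o,t)\ge0$. This function is defined for real $t\ge0$, is non-increasing in $t$, and vanishes for $t\ge h$.*

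For example, take options in an MDP with nonnegative rewards, and any non-increasing discount function $w$ that vanishes from $h$ on. Then
$$\mathcal R(s,o,t)=\mathbb E\Big[\sum_{0\le i<\tau}w(t+i)\,r_i\ \Big|\ s,o\Big].$$
This covers deadlines and truncated geometric or hyperbolic discounting, including rewards correlated with durations. Capping durations at $h$ changes no value.

In round $k$, option $o_k$ leads from $s_{k-1}$ to $s_k$ in time $\tau_k$. With $t_k=\tau_1+\dots+\tau_k$, define
$$V^\pi_M(s_0)=\mathbb E\sum_{k=1}^h\mathcal R(s_{k-1},o_k,t_{k-1}).$$
Let $V^*_M$ be the optimum over randomized policies that see the entire history, and let $\mathrm{VMAX}(M)=\max_sV_M^*(s)$.

### 3.1 Shortcomings

The exact-time model stores up to $h$ numbers per outcome and passes $\log_2h$ bits upward per call. There are three obstacles to rounding it.

1. Rounding up creates a bias that accumulates over as many as $h$ calls.
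2. Unbiased rounding leaves noise. A policy that aims exactly at the deadline can then miss it with constant probability, however small the noise is.
3. A policy chooses when to collect its reward. An error that is unlikely at each fixed round may be likely at that chosen round.

## 4 Main Idea: Order-of-Magnitude Option Models

Fix $\eta\in(0,1/2]$ and an integer $J\ge2$. The $K=2J$ labels are ordered as $-J<\dots<-1<+1<\dots<+J$. Let $p$ be the probability distribution with
$$p_{-j}=p_{j}\propto(1-\eta)^j .$$

**Definition 2** (Label): *Cut $(0,1]$ into consecutive intervals of lengths $p_{-J},\dots,p_{-1},p_1,\dots,p_J$. Let $F$ be the distribution function of $F_{s,o,s'}$. Given $\tau$, draw $U$ uniformly from $(F(\tau-1),F(\tau)]$. The label $c$ of the call is the index of the interval containing $U$.*

Since $U$ is uniform on $(0,1]$, the label has law $p$ for every $(s,o,s')$. Its sign says whether the call was fast or slow. Its magnitude is essentially the rounded logarithm of the tail probability.

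Let $1=b_{-J}\le\dots\le b_0\le\dots\le b_J=h$, where the inner $b_i$ are the quantiles of $F$ at the cut points. These *boundaries* are integers. Given $c$, the duration lies in the cell $[\mathrm{lo}(c),\mathrm{hi}(c)]$, which is
$$[b_{j-1},b_j]\ \text{ for } c=+j,\qquad [b_{-j},b_{-j+1}]\ \text{ for } c=-j.$$

The randomness in a label only splits atoms. An option could instead report the position of $\tau$ among the boundaries, using at most $2K+1$ symbols, and leave the coin toss to the agent.

**Definition 3** (Version): *Let $\kappa_c=\mathbb E[\tau\mid s,o,s',c]$. A version of $M$ has the same $\mathcal T$ and $\mathcal R$. After each transition it draws $c\sim p$, then draws a real-valued duration from some law on $[\mathrm{lo}(c),\mathrm{hi}(c)]$ with mean $\kappa_c$. This law may depend on $(s,o,s',c)$.*

**New Option Model.** The task $M$ is one version. Our model $M_\kappa$ is the version whose duration equals $\kappa_c$. A *label policy* sees only states, its own choices and coins, and labels.

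### 4.1 Theory Results

Given a policy $\pi$ with a clock, we build a label policy that runs $\pi$ on an imagined history, called the *ghost*. If the ghost's clock reads at least the real time, the real reward is at least the imagined one. This cannot always hold, because the two clocks will have the same mean. We arrange that the ghost's history reveals almost nothing about when it fails, so $\pi$ cannot concentrate its reward on those occasions.

1. **Building the ghost:** it has exactly the right distribution (Lemma 4.1).
2. **Comparing the clocks:**
   - (a) Few time scales matter at once (Lemma 4.2).
   - (b) The ghost accumulates slack at the current scale (Lemma 4.3).
   - (c) The slack covers the rounding error (Lemma 4.4).
3. **Bounding value:** Theorem 4.5 and Corollary 4.6.

Fix $\varepsilon,\delta\in(0,1/2]$. Let $L$ be the least power of two with $L\ge2\log_2h+1$, and set
$$\lambda=\Big\lceil\ln\frac{200L}{\varepsilon\delta}\Big\rceil,\qquad \rho=\frac{\varepsilon}{200\lambda},\qquad \theta=\frac{\rho^2}{640\lambda^2},\qquad A=\frac{40\lambda}{\theta},$$
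$$Q=42A\lambda,\qquad \eta=\frac{\varepsilon}{44Q},\qquad J=1+\Big\lceil\frac{\lambda+\ln h}{\eta}\Big\rceil .$$
Then $\lambda\ge9$ and $2hp_J\le h(1-\eta)^{J-1}\le e^{-\lambda}$. The number of labels is
$$K=O\!\left(\frac{\lambda^6(\lambda+\log h)}{\varepsilon^3}\right),\qquad \lambda=O\!\left(\log\frac{\log 2h}{\varepsilon\delta}\right).\tag{1}$$

We use the maximal inequality for nonnegative supermartingales in the following form. Suppose $\mathbb E[e^{W_i}\mid\text{past}]\le e^{d_i}$, where $d_i$ is determined by that past. Then
$$\Pr\Big\{\exists k:\ \sum_{i\le k}(W_i-d_i)\ge\lambda\Big\}\le e^{-\lambda}.\tag{2}$$
In particular, let $\xi_i$ be conditionally fair signs, and let $x_i$ be weights chosen before them with $\sum x_i^2\le2A$. Taking $W_i=\sqrt{\lambda/A}\,x_i\xi_i$ and $d_i=\lambda x_i^2/(2A)$ gives
$$\Pr\Big\{\exists k:\ \sum_{i\le k}x_i\xi_i\ge2\sqrt{A\lambda}\Big\}\le e^{-\lambda}.\tag{3}$$

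### 4.2 Result: Building the Ghost

Let $M'$ and $M''$ be any two versions, and let $\pi$ be any policy for $M'$. We define a label policy $\pi^\circ$ and run it in $M''$. The definition does not depend on $M''$.

The policy keeps the binary tree of dyadic intervals $v=[\alpha_v,\beta_v)$ of $[0,L)$, with leaves of length one. The tree has fewer than $2L$ nodes and at most $2\lambda$ levels. Order the nodes in preorder: a parent, then its left subtree, then its right subtree. Along this order $\alpha_v$ is non-decreasing.

Each node has a *load*, initially 0, and a *belief* $y_v$, initially $\rho$. It also has a fixed *mode*, drawn independently at the start, which is bad with probability $\rho$ and good otherwise. A node is *full* if its load is at least $A$. It is *frozen* if $|y_v-\rho|>\rho/2$.

Round $k$ proceeds as follows. Boundaries are those of $(s_{k-1},o_k,s_k)$.

1. **Act.** Choose $o_k$ by applying $\pi$ to the ghost history. Observe $s_k$ and the label $c_k$.
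2. **Step.** If $c_k=+j$, set $c_k'=-j$ with probability $\eta$, or with probability 1 when $j=J$. Call this a *reflection*. In all other cases, let $c'_k$ be the next label after $c_k$. Write $c_k'=\xi_kj_k$, with sign $\xi_k=\pm1$ and magnitude $j_k$.
3. **Assign.** Let $a_k=\mathrm{lo}(+j_k)-\mathrm{lo}(-j_k)$, an integer in $[0,h)$. Assign the round to the first node $v$ that is not full and has $a_k<2^{\beta_v}$. Put $g_k=\min(1,a_k/2^{\alpha_v})$ and add $g_k^2$ to the load of $v$.
4. **Flip.** If $v$ is frozen, set $\hat\xi_k=\xi_k$. Otherwise:
   - If $v$ is good, keep $\xi_k=+1$, and change $\xi_k=-1$ to $+1$ with probability $\theta g_k/(1-y_v)$. The result is $\hat\xi_k$.
   - If $v$ is bad, draw a fresh sign with $\Pr\{\hat\xi_k=x\}=\frac12(1-x\theta g_k/y_v)$.
   - In both cases, then replace $y_v$ by $y_v-\theta g_k\hat\xi_k$.
5. **Imagine.** Set $\hat c_k=\hat\xi_kj_k$, and draw $\hat\tau_k$ from $M'$ given this label. Append $(o_k,s_k,\hat c_k,\hat\tau_k)$ to the ghost history.

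Step 3 always finds a node. The last leaf has $g_k\le h/2^{L-1}\le1/h$, so it never fills. The probabilities in Step 4 are valid because $\theta\le\rho/2$ and $\rho\le1/4$. Every load stays below $A+1\le2A$.

Let $\mathcal G_k$ be the ghost history after $k$ rounds, and let $\hat t_k=\sum_{i\le k}\hat\tau_i$. All assignments, loads and beliefs up to round $k$ are determined by $\mathcal G_k$. The *full history* also includes the modes and the variables $c_i,c_i',\tau_i$.

**Lemma 4.1.**

*(a) Given the full past and $(o_k,s_k)$, the label $c_k'$ has law $p$.*

*(b) The ghost history is distributed as a run of $\pi$ in $M'$. Given $\mathcal G_k$, the modes are independent, and $v$ is bad with probability $y_v$.*

*(c) Given $\mathcal G_k$, a round $i\le k$ with $j_i<J$ was a reflection with probability at most $\eta$.*

*Proof.* (a) Put $p_{J+1}=0$. A reflection from $+j$ has probability $p_j-p_{j+1}$. Label $-j$ therefore receives mass $p_{j+1}$ from its predecessor and $p_j-p_{j+1}$ by reflection. Label $+1$ receives $p_1$ from $-1$. For $j\ge2$, label $+j$ receives $(1-\eta)p_{j-1}=p_j$.

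(b) We use induction on $k$. Given $\mathcal G_{k-1}$, the triple $(o_k,s_k,j_k)$ is independent of the modes and determines the node $v$. By (a), $\xi_k$ is fair given all of these. If $v$ is frozen, $\hat\xi_k$ is fair and carries no information about the modes. Otherwise, with $y_v$ the belief before the update,
$$\Pr\{v\text{ bad},\ \hat\xi_k=x\}=\tfrac12(y_v-x\theta g_k),\qquad \Pr\{v\text{ good},\ \hat\xi_k=x\}=\tfrac12(1-y_v+x\theta g_k).$$
These sum to $1/2$, so $\hat\xi_k$ is fair and the update is Bayes' rule. The likelihood involves only the mode of $v$, so the modes remain independent. Hence $\hat c_k$ has law $p$ given $(\mathcal G_{k-1},o_k,s_k)$. Step 5 then produces the correct duration law and reveals nothing further.

(c) The policy uses $c_i$ only through $c_i'$, and it never sees $\tau_i$. Given $c'_i$, the label $c_i$ is therefore independent of $\mathcal G_k$. A reflection has conditional probability $(p_j-p_{j+1})/p_j=\eta$ when $c_i'=-j$ with $j<J$. It has probability zero when $c_i'>0$. □

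### 4.3 Results: Comparing the Clocks

The time difference in one round splits into three terms:
$$\hat\tau_i-\tau_i=\big(\hat\tau_i-\mathrm{lo}(\hat c_i)\big)+\tfrac12a_i(\hat\xi_i-\xi_i)+\big(\mathrm{lo}(c'_i)-\tau_i\big).\tag{4}$$
The sum of the middle terms is the *slack*,
$$Z_k=\sum_{i\le k}\tfrac12a_i(\hat\xi_i-\xi_i).$$

We next define the current scale $\sigma_k$ and the set of *near* nodes after round $k$. Both are determined by $\mathcal G_k$.

- If no node is full, put $\sigma_k=1/2$. Only the root is near.
- Otherwise, let $v^*$ be the last full node in preorder, and put $\alpha^*=\alpha_{v^*}$ and $\sigma_k=2^{\alpha^*}$. A node is near if it has been assigned a round and $\beta_v>\alpha^*-6\lambda$.

**Lemma 4.2.** *After every round $k$, at most $20\lambda$ nodes are near, and*
$$\sum_{i\le k}\min(1,a_i^2/\sigma_k^2)\le Q.\tag{5}$$

*Proof.* If no node is full, every round went to the root. Since the $a_i$ are integers, the sum in (5) equals the root's load, which is below $A$.

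Otherwise write $\sigma=\sigma_k$, and divide the nodes that have been assigned rounds into three groups.

*Case 1: $\beta_v\le\alpha^*$.* Every round assigned to $v$ has $a_i\le2^{\beta_v}g_i$, so $v$ contributes at most $2A\cdot4^{\beta_v-\alpha^*}$. At most $2\lambda$ nodes share a value of $\beta_v$. The group contributes at most $\frac{16}3A\lambda$.

*Case 2: $\alpha_v\le\alpha^*<\beta_v$.* There are at most $2\lambda$ such nodes, and each of their rounds contributes at most $g_i^2$. The total is at most $4A\lambda$.

*Case 3: $\alpha_v>\alpha^*$.* A node receives a round only after its parent is full. Thus $v^*$ lies between the parent of $v$ and $v$ in preorder, possibly equal to the parent. Subtrees are contiguous in preorder, so the parent is $v^*$ or an ancestor of $v^*$. There are therefore at most $4\lambda$ nodes in this group.

Each of their rounds contributes at most $4g_i^2$. This is clear if $g_i=1$. If $g_i<1$, then $a_i<2^{\alpha_v}$, so the earlier leaf $[\alpha_v-1,\alpha_v)$ was passed over because it was full. Hence $\alpha^*\ge\alpha_v-1$ and $a_i/\sigma\le2g_i$. The group contributes at most $32A\lambda$.

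The three contributions sum to less than $42A\lambda=Q$.

Finally, a near node with $\alpha_v\le\alpha^*$ meets $\{\alpha^*-6\lambda,\dots,\alpha^*\}$. At most $6\lambda/2^\ell+2$ nodes of length $2^\ell$ do so, which gives at most $16\lambda$ nodes in all. Case 3 adds at most $4\lambda$. □

**Lemma 4.3.** *Outside an event of probability at most $10Le^{-\lambda}$, no node ever freezes, and the following holds for every $k$. If all near nodes are good, then $Z_k\ge0$. If also $\sigma_k\ge1$, then $Z_k\ge8\lambda\sigma_k$.*

*Proof.* Fix a node $v$. In (i)–(iii), sums run over the rounds assigned to $v$ so far, and the bounds hold at all times.

(i) Until $v$ freezes, $y_v-\rho=-\theta\sum g_i\hat\xi_i$. The ghost signs are fair given the ghost's past, and $2\theta\sqrt{A\lambda}=\rho/2$. By (3), $v$ freezes with probability at most $2e^{-\lambda}$.

(ii) We have $a_i/2^{\beta_v}\le g_i$. Apply (3) to $-\hat\xi_i$ using the ghost history, and to $\xi_i$ using the full history. Except with probability $2e^{-\lambda}$,
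$$\sum\tfrac12a_i(\hat\xi_i-\xi_i)\ge-2^{\beta_v}\cdot2\sqrt{A\lambda}.$$

(iii) While $v$ is good and not frozen, let $f_i$ indicate a change from $-1$ to $+1$. Given the full past and $(o_i,s_i,j_i)$, this change has probability at least $\theta g_i/2$. Since $1-e^{-g_i}\ge g_i/2$, the conditional expectation of $e^{-g_if_i}$ is at most $e^{-\theta g_i^2/4}$. By (2), except with probability $e^{-\lambda}$,
$$\sum g_if_i\ge\frac\theta4\sum g_i^2-\lambda.$$
Since $a_i\ge2^{\alpha_v}g_i$, a good, full node that has not frozen then contributes at least $2^{\alpha_v}(\theta A/4-\lambda)=9\lambda\,2^{\alpha_v}$ to the slack.

Exclude these events for all nodes, at total probability at most $10Le^{-\lambda}$. Suppose that all near nodes are good. Each then contributes a nonnegative amount, which settles the case $\sigma_k=1/2$.

If $\sigma_k\ge1$, the near node $v^*$ contributes at least $9\lambda\sigma_k$. By (ii), the nodes that are not near subtract at most
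$$\sum_{v:\ \beta_v\le\alpha^*-6\lambda}2^{\beta_v}\cdot2\sqrt{A\lambda}\ \le\ 8\lambda\sqrt{A\lambda}\;2^{-6\lambda}\sigma_k\ =\ \frac{256000\,\lambda^4}{\varepsilon}\,2^{-6\lambda}\sigma_k\ \le\ \sigma_k .$$
The last step holds because each of $256000$, $\lambda^4$ and $1/\varepsilon$ is at most $2^{2\lambda}$. □

Call round $i$ *$\sigma$-wide* if $b_{j_i}-b_{-j_i}>\sigma$, using that round's boundaries.

**Lemma 4.4.** *Outside an event of probability at most $9Le^{-\lambda}$, no $j_i$ equals $J$, and the following holds for every $k$. At most $11Q$ of the first $k$ rounds are $\sigma_k$-wide. If none of these wide rounds is a reflection, then*
$$\hat t_k-t_k\ \ge\ \begin{cases}Z_k&\text{if }\sigma_k=1/2,\\ Z_k-8\lambda\sigma_k&\text{if }\sigma_k\ge1.\end{cases}$$

*Proof.* Some $j_i$ equals $J$ with probability at most $2hp_J\le e^{-\lambda}$. Now fix one of the $L+1$ possible scales $\sigma\in\{1/2,1,2,\dots,2^{L-1}\}$.

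*Clipping.* For one round, consider the boundaries within distance $\sigma$ of $b_0$. Let $[x]$ be the projection of $x$ onto the interval they span. This map is non-decreasing and 1-Lipschitz. On each cell it is either constant or the identity, so $\mathbb E\big([\tau]\mid c\big)=[\kappa_c]$ in every version. Define
$$X=[\hat\tau]-[\mathrm{lo}(\hat c)],\qquad Y=[\mathrm{lo}(c')]-[\tau].$$

The first term of (4) is nonnegative, and so it is at least $X$. Without a reflection, $\mathrm{lo}(c')=\mathrm{hi}(c)\ge\tau$, and the third term is at least $Y$. After a reflection in a round that is not wide, neither $\mathrm{lo}(c')$ nor $\tau$ is clipped, and the third term equals $Y$. In the absence of wide reflections, therefore,
$$\hat t_k-t_k\ge Z_k+\sum_{i\le k}(X_i+Y_i).\tag{6}$$
For $\sigma=1/2$ we have $X=Y=0$, because the boundaries are integers.

*Moments.* Moments of $X$ are conditioned on the ghost's past, and moments of $Y$ on the full past. Both are also conditioned on the current $(s,o,s')$. By Lemma 4.1,
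$$\mathbb EX=\mu,\qquad \mathbb EY=-\mu,\qquad\text{where }\ \mu=\sum_cp_c\big([\kappa_c]-[\mathrm{lo}(c)]\big).$$
Put
$$u_j=\frac{[b_j]-b_0}{\sigma},\qquad e_j=\min\Big(1,\frac{(b_j-b_{-j})^2}{\sigma^2}\Big),\qquad q=\sum_{j=1}^J2p_je_j,\qquad \nu=\eta q+2p_J .$$
The $u_j$ are non-decreasing, $u_0=0$, and $u_{\pm j}^2\le e_j$. For $j\ge1$ we have $(u_j-u_{j-1})^2\le u_j^2-u_{j-1}^2$, and likewise on the negative side. Summation by parts gives
$$\frac1{\sigma^2}\sum_cp_c\big([\mathrm{hi}(c)]-[\mathrm{lo}(c)]\big)^2\le\sum_{j=1}^J(p_j-p_{j+1})(u_j^2+u_{-j}^2)\le\nu .$$
This bounds $\mathbb EX^2/\sigma^2$, and also the part of $\mathbb EY^2/\sigma^2$ without a reflection. Reflections add at most
$$\sum_j(p_j-p_{j+1})(u_j-u_{-j})^2\le2\nu.$$

Now $|X|,|Y|\le2\sigma$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$. Hence
$$\mathbb Ee^{-X/(2\sigma)}\le e^{-\mu/(2\sigma)+\nu/4},\qquad \mathbb Ee^{-Y/(2\sigma)}\le e^{\mu/(2\sigma)+3\nu/4}.$$
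Apply (2) to each and add the results. The means cancel. Except with probability $2e^{-\lambda}$, for all $k$,
$$\sum_{i\le k}(X_i+Y_i)\ge-2\sigma\Big(\eta\sum_{i\le k}q_i+1+2\lambda\Big).\tag{7}$$

*Bounding $\sum q_i$.* Let $w=\min(1,a^2/\sigma^2)$. At magnitude $j\ge2$ we have $a=b_{j-1}-b_{-j}$, so $w\ge e_{j-1}$. Thus $\mathbb Ew\ge(1-\eta)(q-2p_J)$, which gives $q\le2\,\mathbb Ew+2p_J$. We also have $\mathbb Ee^{-w}\le e^{-\mathbb Ew/2}$. The indicator $I$ of a wide round satisfies $\mathbb EI\le q$, so $\mathbb Ee^I\le e^{2q}$.

Two more applications of (2) show that, except with probability $2e^{-\lambda}$, for all $k$,
$$\sum_{i\le k}q_i\le4\sum_{i\le k}w_i+4\lambda+1,\qquad \sum_{i\le k}I_i\le2\sum_{i\le k}q_i+\lambda.\tag{8}$$

*Conclusion.* Exclude these events for every scale. The total excluded probability is at most $(4L+5)e^{-\lambda}\le9Le^{-\lambda}$. We may now take $\sigma=\sigma_k$. By (5) and (8), $\sum q_i\le5Q$ and $\sum I_i\le11Q$. Since $5\eta Q\le1$, the right side of (7) is at least $-8\lambda\sigma_k$. Inequality (6) finishes the proof. □

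### 4.4 Result: Bounding Value

**Theorem 4.5.** *Use the $K$ labels of (1). For every task $M$, all versions $M'$ and $M''$, every policy $\pi$ for $M'$, and every start state $s$, the label policy $\pi^\circ$ satisfies*
$$V^{\pi^\circ}_{M''}(s)\ \ge\ (1-\varepsilon)\Big(V^\pi_{M'}(s)-\delta\cdot\mathrm{VMAX}(M')\Big).$$

*Proof.* Let $\mathcal E$ be the union of the exceptional events of Lemmas 4.3 and 4.4. Then $\Pr(\mathcal E)\le19Le^{-\lambda}\le\varepsilon\delta/2$. By those lemmas, outside $\mathcal E$ the event $\hat t_k<t_k$ requires a bad near node or a $\sigma_k$-wide reflection.

Three conditions hold outside $\mathcal E$ and can be read from $\mathcal G_k$: no node is frozen, no $j_i$ with $i\le k$ equals $J$, and at most $11Q$ rounds are $\sigma_k$-wide. When they hold, Lemmas 4.1 and 4.2 give two bounds conditional on $\mathcal G_k$:

- A bad near node has probability at most $20\lambda\cdot\frac32\rho\le\varepsilon/4$.
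- A wide reflection has probability at most $11Q\eta=\varepsilon/4$.

Therefore
$$\Pr\{\hat t_k<t_k\mid\mathcal G_k\}\le\Pr(\mathcal E\mid\mathcal G_k)+\varepsilon/2 .$$

Let $\zeta$ be the first $k$ at which the martingale $\Pr(\mathcal E\mid\mathcal G_k)$ exceeds $\varepsilon/2$. By the maximal inequality, $\Pr\{\zeta\le h\}\le\delta$.

Given $\mathcal G_k$, the choice $o_{k+1}$ is independent of $t_k$. Rewards are nonnegative and non-increasing in time, so
$$\mathbb E\,\mathcal R(s_k,o_{k+1},t_k)\ \ge\ (1-\varepsilon)\,\mathbb E\big[\mathcal R(s_k,o_{k+1},\hat t_k)\,\mathbf 1\{k<\zeta\}\big].$$
Sum over $0\le k<h$. By Lemma 4.1(b), the ghost's rewards have total expectation $V^\pi_{M'}(s)$. The time $\zeta$ is a stopping time for the ghost, and starting later cannot increase a value. The ghost's rewards from $\zeta$ onward thus have expectation at most $\delta\cdot\mathrm{VMAX}(M')$. □

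**Corollary 4.6.** *Take $\delta=\varepsilon\le1/10$ and write $\mathrm{VMAX}=\mathrm{VMAX}(M)$. In every task and at every state:*

*(a) Some label policy has value at least $V^*_M-2\varepsilon\,\mathrm{VMAX}$.*

*(b) $|V^*_{M'}-V^*_M|\le3\varepsilon\,\mathrm{VMAX}$ for every version $M'$, in particular for $M_\kappa$.*

*(c) If $\pi$ is optimal for $M_\kappa$, then $V_M^{\pi^\circ}\ge V_M^*-5\varepsilon\,\mathrm{VMAX}$. This policy never observes a duration. It uses only the $2K+1$ numbers $b_j,\kappa_c$ from each duration law.*

*Proof.* Take $\pi$ optimal for $M'$. Theorem 4.5 gives
$$V^{\pi^\circ}_{M''}\ge V^*_{M'}-2\varepsilon\,\mathrm{VMAX}(M')\quad\text{and}\quad \mathrm{VMAX}(M'')\ge(1-\varepsilon)^2\,\mathrm{VMAX}(M').$$
The second inequality shows that every version has maximum value at most $\frac32\mathrm{VMAX}$. So transferring a policy from $M$ to any version loses at most $2\varepsilon\,\mathrm{VMAX}$. Transferring from any version to $M$ loses at most $3\varepsilon\,\mathrm{VMAX}$. All three claims follow. □

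**Consequences for hierarchies.** Rounding $\kappa_c$ to its neighboring integers, with the correct mean, gives a version that is again a task. The abstraction can therefore be repeated.

Suppose the options at each of $d$ levels call the level below by fixed deterministic rules that ignore the clock. Include the call stack in the state. Summarize the lowest level, compose the next level's options from these summaries, summarize them in turn, and continue upward.

Composition leaves values unchanged at the remaining states and keeps rewards non-increasing in time. Applying (b) once per level bounds the total error by $((1+3\varepsilon)^d-1)\,\mathrm{VMAX}$, where VMAX refers to the task with call stacks. For $d\varepsilon\le1$ this is $O(d\varepsilon)\,\mathrm{VMAX}$, however many calls each level makes.

## 5 Taxi Example

We now show that order $\log h$ symbols are necessary. A *$K$-symbol reporter* for an option is any possibly randomized map from its duration to $K$ symbols, applied independently at every call. It may be designed with full knowledge of the task. For an option with a single duration law, Definition 2 gives such a reporter.

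A taxi repeatedly calls a *fare* option. Fix integers $B\ge2$ and $m\ge1$. A fare has level $i\in\{1,\dots,m\}$ with probability $B^{-i}$, and level 0 otherwise. A fare of level $i$ lasts $B^{2i}$ steps. Let $S_n$ be the total duration of $n$ fares.

Fix an integer $r\ge1$ and put $n_i=rB^i$. Among the first $n_i$ fares, for $i\ge1$:

- **(F1)** Level $i$ is absent with probability between $4^{-r}$ and $e^{-r}$.
- **(F2)** Some level above $i$ occurs with probability at most $2r/B$.
- **(F3)** The levels below $i$ have expected total duration at most $2rB^{2i-1}$.

**Theorem 5.1.** *For every $\varepsilon\in(0,1/2)$ there is a $c_\varepsilon>0$ with the following property. For all large $h$, there is a task of reaching a goal before time $h$ in which:*

- *a policy with a clock succeeds with probability at least $1-\varepsilon$;*
- *for every reporter with $K\le c_\varepsilon\log h$ symbols, every policy that sees only states and reports succeeds with probability at most $\varepsilon$.*

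*Proof.* Put $r=\lceil\ln(2/\varepsilon)\rceil$, $D=r4^r$ and $B=\lceil10rD/\varepsilon\rceil$. Let $m$ be the largest multiple of $D$ with $B^{2m}\le h-2$. For fixed $\varepsilon$, we have $m=\Theta(\log h)$. Split $\{1,\dots,m\}$ into windows of $D$ consecutive levels.

The first transition takes one step and announces a uniformly random window. The state records this window and the number of fares completed. For each $i$ in the window, the taxi may exit after fare $n_i$. That exit reaches the goal in exactly $h-1-B^{2i}$ steps, so it succeeds precisely when $S_{n_i}<B^{2i}$.

*With a clock.* The taxi takes the first exit that will succeed. For each $i$ in the window, consider the event that level $i$ is absent from fares $n_{i-1}+1,\dots,n_i$. These $D$ events are independent, and each has probability at least $4^{-r}$. At least one occurs with probability at least $1-e^{-r}\ge1-\varepsilon/2$.

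When the event for $i$ occurs, exit $i$ can fail in only three ways:

- Level $i$ occurs in the first $n_{i-1}$ fares, which has probability at most $r/B$.
- A higher level occurs, which has probability at most $2r/B$ by (F2).
- The lower levels total at least $B^{2i}$, which has probability at most $2r/B$ by (F3) and Markov's inequality.

Summed over the window, these probabilities are at most $5rD/B\le\varepsilon/2$.

*With a reporter.* Give the policy all reports $\ell_1,\dots,\ell_{n_m}$ in advance. Let $\phi_i(\ell)$ be the probability that a fare has level $i$ given its report $\ell$. Exit $i$ requires level $i$ to be absent, so its conditional success probability is at most
$$P_i=\prod_{k\le n_i}\big(1-\phi_i(\ell_k)\big).$$
By (F1), $\mathbb EP_i\le\varepsilon/2$. The variance of a product of independent $[0,1]$-valued variables is at most the sum of their variances. Together with Bayes' rule, this gives
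$$\mathrm{Var}\,P_i\le n_i\sum_\ell\Pr(\ell)\,\phi_i(\ell)^2=r\sum_\ell\Pr(\ell\mid\text{level }i)\,\phi_i(\ell)\le r\sum_\ell\phi_i(\ell).$$
Hence $\sum_i\mathrm{Var}\,P_i\le rK$. Averaging over windows and applying Cauchy–Schwarz, the success probability is at most
$$\mathbb E\max_{i\in\text{window}}P_i\ \le\ \frac\varepsilon2+\frac Dm\sum_{i=1}^m\sqrt{\mathrm{Var}\,P_i}\ \le\ \frac\varepsilon2+D\sqrt{\frac{rK}m}.$$
This is at most $\varepsilon$ when $K\le\varepsilon^2m/(4rD^2)$. □

The same option shows that a model needs order $\log h$ lengths.

**Theorem 5.2.** *Take $r=1$, $B=200$, and the largest $m$ with $B^{2m}\le h$. Replace the fare's duration law by any law supported on $K\le m/120$ positive lengths. Then the value of some task of horizon $h$, with total reward at most 1, changes by more than $1/10$.*

*Proof.* For an atom of probability $x$, we have $\sum_i\min(n_ix,1/(n_ix))\le3$. Hence some $n=n_i$ with $1\le i\le m$ satisfies
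$$\sum_{\text{atoms}}\min\big(nx,1/(nx)\big)\le3K/m .$$
In $n$ draws, an atom with $nx<1$ appears with probability at most $nx$. Any other atom has a count outside $[nx/2,3nx/2]$ with probability at most $4/(nx)$, by Chebyshev's inequality.

So under the new law, $S_n$ lies in a fixed interval $[z,3z]$ except with probability $12K/m\le1/10$. With $b=B^{2i}$, one of the events $\{S_n<b/3\}$ and $\{S_n\ge b\}$ then has probability at most $1/10$.

Under the true law, (F1)–(F3) show that these events have probabilities at least $\frac14-\frac8{200}=0.21$ and $1-1/e$, respectively. Consider the two tasks that make $n$ fares and then pay 1 if the time is below $b/3$, or below $b$. The value of one of them changes by more than $1/10$. □

Finally, the number of symbols must grow polynomially with the accuracy. Let $n=2K+2<h$, and let the first call have a uniform duration $\tau$ in $\{1,\dots,n\}$. The second call chooses $i\in\{1,\dots,n\}$ and earns $1-i/n$ if $\tau\le i$, and nothing otherwise. With a clock, the best choice is $i=\tau$.

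With $K$ symbols, some best policy is deterministic and uses at most $K$ choices. It loses at least $1/n$ on at least half of the durations. Error $\varepsilon$ therefore requires $K\ge1/(4\varepsilon)-1$.

## References

[1] John Winder and David Abel. Brainstorm: Abstraction, hierarchies, and horizons. Manuscript, 2018.

Poses the problem of hiding actual time from the upper levels of a hierarchy.

[2] David Abel, John Winder, Marie desJardins, and Michael Littman. The expected-length model of options. In *IJCAI*, 2019.

The closest earlier option model.

[3] Doina Precup and Richard S. Sutton. Multi-time models for temporally abstract planning. In *Advances in Neural Information Processing Systems*, 1998.

[4] Richard S. Sutton, Doina Precup, and Satinder Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 112:181–211, 1999.

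[5] Anna Harutyunyan, Peter Vrancx, Philippe Hamel, Ann Nowé, and Doina Precup. Per-decision option discounting. In *ICML*, 2019.

[6] Anand Bhalgat, Ashish Goel, and Sanjeev Khanna. Improved approximation results for stochastic knapsack problems. In *SODA*, 2011.

[7] Jian Li and Wen Yuan. Stochastic combinatorial optimization via Poisson approximation. In *STOC*, 2013.

Together with [6], transfers adaptive policies between exact and rounded sizes, given extra capacity.

[8] Nir Halman, Diego Klabjan, Chung-Lun Li, James Orlin, and David Simchi-Levi. Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM Journal on Discrete Mathematics*, 28(4), 2014.

[9] Anupam Gupta, Ravishankar Krishnaswamy, Viswanath Nagarajan, and R. Ravi. Running errands in time: Approximation algorithms for stochastic orienteering. *Mathematics of Operations Research*, 40(1), 2015.

[10] Nikhil Bansal and Viswanath Nagarajan. On the adaptivity gap of stochastic orienteering. arXiv:1311.3623, 2013.

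[11] Zohar Barak and Inbal Talgam-Cohen. Stochastic knapsack: Semi-adaptivity gaps and improved approximation. arXiv:2602.24042, 2026.

[12] Ted Dunning and Otmar Ertl. Computing extremely accurate quantiles using t-digests. arXiv:1902.04023, 2019.

A similar summary, used to estimate the quantiles of a single distribution.

[13] B. A. Rogozin. An estimate for concentration functions. *Theory of Probability and Its Applications*, 6(1), 1961.

[14] Robert J. Aumann and Michael Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

[15] Persi Diaconis, Susan Holmes, and Radford M. Neal. Analysis of a nonreversible Markov chain sampler. *Annals of Applied Probability*, 10(3), 2000.
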